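# A Tight Lower Bound on Edit Distance Evaluations for Medoid Search on Short Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

BanditPAM dismisses a candidate medoid after $O(\gamma^{-2}\log n)$ distance evaluations, where $\gamma$ is the candidate's gap relative to the diameter of the data. Its authors ask whether their algorithm is optimal. We answer this for a single medoid search under string or tree edit distance. Prescribe any relative gaps between a large multiple of $\sqrt{(\log n)/n}$ and a small constant for nine tenths of the points. Every equally reliable algorithm that sees the data only through distances then needs a constant fraction of BanditPAM's budget on some dataset with these gaps, up to constant factors. The hard datasets consist of binary strings of length $m^{O(\log\log m)}$, where $m$ is the budget for the smallest gap. For constant gaps, this length is only $(\log n)^{O(\log\log\log n)}$. The length cannot be reduced much. For strings of length $o(m)$, a medoid with vanishing relative error $\varepsilon$ can be found with $o(nm)$ evaluations and unrestricted computation, where $m=\varepsilon^{-2}\log n$.

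## 1 Introduction

A main reason to cluster with medoids is that the data need not be vectors. Strings and syntax trees can be compared by edit distance, and each comparison is expensive. BanditPAM, by Tiwari et al. [1], saves comparisons by treating each step of Partitioning Around Medoids (PAM) as a best-arm problem. One of its applications clusters student programs under tree edit distance. The appendix of [1] suggests that the algorithm may be optimal up to constant factors.

Bandit lower bounds do not settle this, because the entries of a distance matrix constrain one another. Under $\ell_1$, $\ell_2$ and cosine distance, the other three distances used in [1], an average distance is a kernel mean up to additive terms. Discrepancy methods estimate such a mean to accuracy $\varepsilon$ from roughly $1/\varepsilon$ well-chosen reference points, instead of $1/\varepsilon^2$ random ones [2, 3]. One might hope for a similar saving under edit distance.

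The hope is strongest for many small objects. A dataset of $n$ strings of length $L\ll n$ contains only $nL$ bits, so its distance matrix is highly redundant. In particular, it cannot imitate a matrix with $n^2$ independent entries. We show that this redundancy stops being useful at a length that depends on $n$ only through $\log n$.

**Additional related work:** Bagaria et al. [4] introduced the bandit approach to the medoid. Baharav and Tse [5] exploited correlations between arms. They noted that no bound beyond $\Omega(n)$ was known in their setting, except for algorithms restricted to uniformly sampled reference points. Quadratic lower bounds are known for exact medoids in graphs [6] and for deterministic approximation in general metrics [7]. They do not give the randomized complexity at prescribed gaps, and they do not concern edit distance.

**Contributions:** We prove a lower bound of $\Omega(\log(1/\delta)\sum_u\gamma_u^{-2})$ edit distance evaluations at error probability $\delta$, for relative gaps of order $\gamma_u$ in the range of Theorem 1. It allows arbitrary adaptive queries. At $\delta=2/n$, it matches the bound of [1] for the first BUILD search, including the logarithm. It also applies to returning PAM's output for any fixed $k$. A complementary upper bound shows that, for approximate search with vanishing error, our string length is optimal up to a $\log\log$ factor in the exponent.

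The proof has two parts. First, we build strings whose edit distance changes by a constant factor according to whether two vectors are orthogonal. This encodes the sum-check protocol [8]. Interactive proofs were previously encoded in longest common subsequences [9, 10], but a multiplicative gap in that similarity need not give one in edit distance. We represent each prover message by a cheap shift between periodic words. The two words then hold additive shares of the message, as in proofs on secret-shared data [11]. Shifts and recursive words also appear in embedding and query lower bounds for edit distance [12, 13, 14].

Second, we show that exact distances reveal almost nothing about the inner products that were not queried. This is needed because we control the distances only approximately, while the algorithm sees every digit. The argument adapts the hashing idea behind leakage-resilient storage [15]. It ends with a change of measure of the kind used for bandits [16].

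## 2 Preliminaries

Let $\mathrm{ed}$ denote edit distance with unit-cost insertions, deletions and substitutions. A dataset is a list $x_1,\dots,x_n$, with repetitions allowed. Write $D$ for its diameter, and put

$$\mu_u=\frac1n\sum_{j=1}^n \mathrm{ed}(x_u,x_j),\qquad \Delta_u=\mu_u-\min_j\mu_j .$$

An **$\varepsilon$-medoid** is an index with $\Delta_u\le\varepsilon D$. An algorithm knows $n$ and the length bound, and learns about the data only by querying exact distances. Its computation is unrestricted. Logarithms are natural.

Every lower bound for strings also holds for unit-cost edit distance on ordered labelled trees. Indeed, represent a string by a labelled path. String edits are then tree edits, and every tree edit changes the preorder label sequence by at most one edit. The two distances therefore agree.

### 2.1 PAM and BanditPAM

PAM chooses $k$ medoids greedily (BUILD). It then exchanges a medoid with a non-medoid until no exchange lowers the total distance to the nearest medoid (SWAP). We call a set with no improving exchange *swap-optimal*.

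The first BUILD search finds the minimizer of $\mu_u$. Each sampled distance is $D/2$-sub-Gaussian. With constant batch size, Theorem 1 of [1] therefore gives error probability at most $2/n$ and an expected number of evaluations of

$$O\Big(n+\sum_u\min\Big\{\frac{D^2\log n}{\Delta_u^2},\,n\Big\}\Big).\tag{1}$$

## 3 The Hard Datasets

Each dataset contains *candidates*, which compete to be the medoid, and *references*, which decide the competition. A candidate stores a long vector. Each reference tests one inner product with that vector.

### 3.1 Strings that test an inner product

**Lemma 1.** *Let $h\ge2$ and $N=2^h$, let $p\in[20h,40h]$ be prime, and let $\mathbb F=\mathbb F_p$. There are a length $L=h^{O(h)}$, a scale $\Lambda>0$ and maps $S,T:\mathbb F^N\to\{0,1\}^L$ such that $d=\mathrm{ed}/\Lambda$ satisfies*

$$d(S(z),T(v))\in\begin{cases}[3,\,3.1]&\text{if }\langle z,v\rangle=0,\\ [3.9,\,4.1]&\text{otherwise,}\end{cases}$$

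*and $d(S(z),S(z'))\le2.1$, $d(T(v),T(v'))\le2.1$. All these strings have the same number of zeros.*

The proof is in Appendix 1.

### 3.2 Sampling details

Fix an error probability $\delta\le1/100$, a smallest gap $\gamma\le1/4$ and a sufficiently large absolute constant $C$. Put

$$m=\lceil C\gamma^{-2}\log(n/\delta)\rceil,\qquad \zeta=\gamma/1000,\qquad n_1=n-\lfloor n/10\rfloor .$$

Apply Lemma 1 with $N$ the least power of two that is at least $m^3$. Then $L=m^{O(\log\log m)}$.

The tolerances in Lemma 1 can be much larger than $\gamma$. We therefore restrict to vectors whose average distances nearly agree. For $z\ne0$, let $a_1(z)$ be the mean of $d(S(z),T(v))$ over $v$ orthogonal to $z$, and let $a_0(z)$ be its mean over the remaining $v$. Let $f(z,z')=d(S(z),S(z'))$.

**Lemma 2.** *There are a set $Z\subseteq\mathbb F^N\setminus\{0\}$ with $|Z|\ge e^{-m}p^N$ and numbers $a_0\in[3.9,4.1]$, $a_1\in[3,3.1]$ and $\bar f$ such that every $z\in Z$ satisfies*

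$$|a_0(z)-a_0|\le\zeta,\qquad |a_1(z)-a_1|\le\zeta,\qquad |\mathbb E_{z'\in Z}f(z,z')-\bar f|\le\zeta .$$

The proof is in Appendix 2. Expectations over $Z$ are uniform.

For $\theta\in(0,1)$, define

$$\omega_\theta(z,v)=\begin{cases}\theta p&\text{if }\langle z,v\rangle=0,\\ (1-\theta)p/(p-1)&\text{otherwise.}\end{cases}$$

This weight is at most $p$. For $z\ne0$, it has mean $1$ over uniform $v$. Given a *key* $V=(v_1,\dots,v_m)$, define a distribution on $Z$ by

$$\nu_\theta(z)=\frac{\prod_{i}\omega_\theta(z,v_i)}{K_\theta\,|Z|},\qquad K_\theta=\mathbb E_{z\in Z}\prod_{i}\omega_\theta(z,v_i).$$

A sample from $\nu_\theta$ is typically orthogonal to about a $\theta$ fraction of the key.

> **Algorithm 1:** Hard-Dataset$(\theta_1,\dots,\theta_{n_1})$
>
> 1. Draw $v_1,\dots,v_m$ independently and uniformly from $\mathbb F^N$.
> 2. Independently for each $u\le n_1$, draw $z_u\sim\nu_{\theta_u}$ and set $x_u=S(z_u)$.
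> 3. Fill the other $\lfloor n/10\rfloor$ positions by cycling through $T(v_1),\dots,T(v_m)$.

## 4 Analysis of the Query Complexity

The following theorems are proved in Appendix 3. The first uses the parameters of Section 3.2.

**Theorem 1.** *Let $\delta\in(0,1/100]$ and $\gamma\in(0,1/4]$, and assume $m\le n/10$. Let $\gamma_2,\dots,\gamma_{n_1}\in[\gamma,1/4]$ be arbitrary. Suppose an algorithm returns a $(\gamma/100)$-medoid with probability at least $1-\delta$ on every dataset of $n$ binary strings of length $L=m^{O(\log\log m)}$. Then there is such a dataset on which both of the following hold.*

*(a) The medoid is $x_1$. Moreover, $\gamma_uD/70\le\Delta_u\le\gamma_uD/25$ for $2\le u\le n_1$, and $\Delta_u\ge D/11$ for $u>n_1$.*

*(b) The algorithm's expected number of evaluations is at least*

$$\frac{\log(1/\delta)}{400}\sum_{u=2}^{n_1}\frac1{\gamma_u^2}.$$

For much shorter strings, the redundancy of the distance matrix does help.

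**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\ell=\log(n/\delta)$. For binary strings of length at most $L$, or binary-labelled ordered trees with at most $L$ nodes, an $\varepsilon$-medoid can be found with probability at least $1-\delta$ using unrestricted computation and*

$$O\big(n(\sqrt{L\ell}+\ell)/\varepsilon\big)$$

*distance evaluations.*

**Remark 1:** At $\delta=2/n$, the assumption $m\le n/10$ says that $\gamma$ is at least a large multiple of $\sqrt{(\log n)/n}$. Below this scale, the terms of (1) are already of order $n$.

**Remark 2:** The proof of Theorem 1 uses correctness only on datasets produced by Algorithm 1. It remains valid if the algorithm is told the key, and hence every reference string.

## 5 Consequences for BanditPAM

**The bound for one search is tight.** Set $\delta=2/n$. On a dataset satisfying Theorem 1(a), expression (1) is $O(\log n\sum_u\gamma_u^{-2})$. Part (b) matches it. Taking every $\gamma_u=1/4$ gives $\Omega(n\log n)$ evaluations on strings of length $(\log n)^{O(\log\log\log n)}$, although every competitor has a constant relative gap.

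**Where improvement stops.** Let $C'$ be a large constant and $\delta=2/n$. Suppose $C'\sqrt{(\log n)/n}\le\varepsilon\le1/400$, and put $m_0=\varepsilon^{-2}\log n$. Uniform sampling finds an $\varepsilon$-medoid with $O(nm_0)$ evaluations. Apply Theorem 1 with every $\gamma_u=100\varepsilon$, together with Theorem 2. The worst-case complexity for strings of length at most $L$ is

$$\begin{cases}\Theta(nm_0)&\text{if }L\ge m_0^{C'\log\log m_0},\\ o(nm_0)&\text{if }L=o(m_0)\text{ and }\varepsilon=o(1).\end{cases}$$

**Some probability of error is necessary.** Take every $\gamma_u=1/4$ and $\delta=e^{-cn}$ for a small constant $c>0$. An algorithm that always returns a $(1/400)$-medoid then needs $\Omega(n^2)$ evaluations on strings of length $n^{O(\log\log n)}$.

**More medoids do not help.** The bound in Theorem 1(b) also holds for returning any swap-optimal set of $k$ medoids, with error probability $\delta$, among $kn$ binary strings of length at most $4kL$. In particular, it holds for reproducing PAM.

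To see this, add $n$ copies of $0^{4jL}$ for each $j=1,\dots,k-1$. If each original string has $L_0$ zeros, its distance to $0^{4jL}$ is $4jL-L_0\ge3L$. Thus all new distances are known without queries.

Suppose one of the $k$ groups has no medoid, so that another has at least two. Removing one of those two raises the loss by at most $nL$. Placing it in the uncovered group then lowers the loss by at least $2nL$. Hence a swap-optimal set has one medoid per group, and its member in the original group must be that group's medoid.

## 6 Discussion and Conclusions

For a single search, and in the worst case over datasets with given gaps, edit distance permits no more than a constant-factor saving over BanditPAM. This holds in the range of Theorem 1, once the strings are somewhat longer than polynomial in the budget per candidate.

The result concerns algorithms that use the distance as a black box, as BanditPAM does. It does not restrict algorithms that inspect the candidate strings, and it does not say that every dataset is hard. It remains open whether length polynomial in $m$ suffices. We also do not know whether Theorem 2 can be achieved in polynomial time.

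## Broader Impact

This work is theoretical. It suggests that general savings in clustering programs or sequences should be sought in cheaper comparisons or in further assumptions on the data.

# Appendix

## 1 Proof of Lemma 1

For words of equal length, let $\mathrm{def}(X,Y)=|X|-\mathrm{LCS}(X,Y)$, where LCS is the length of a longest common subsequence.

Let $G$ be a finite vector space over $\mathbb F$, and let $\rho:G\to[0,2p]$. A **$(\lambda,\kappa,\eta)$-representation** of $\rho$, with $\lambda$ a positive integer, assigns words $W(x)$ of a common length at most $\kappa\lambda$ to the points $x\in G$. For all $x,y$, it must satisfy:

- $\mathrm{def}(W(x),W(y))\ge\lambda\rho(x-y)$;
- $W(x)$ can be turned into $W(y)$ by at most $\lambda\rho(x-y)$ substitutions and at most $\lambda\eta$ insertions and deletions.

Composing $\rho$ and $W$ with a linear map preserves the parameters.

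### 1.1 Averages and minima

**Lemma 3.**

*(i) If each $\rho_r$, $r\in\mathbb F$, has a $(\lambda,\kappa,\eta)$-representation, then $\mathbb E_r\rho_r$ has a $(p\lambda,\kappa+4p,\eta)$-representation.*

*(ii) If $\rho$ on $G\times\mathbb F$ has a $(\lambda,\kappa,\eta)$-representation and $M\ge p$ is an integer, then $\rho'(x)=\min_t\rho(x,t)$ has a representation with parameters*

$$\big(M\lambda,\ \kappa+2p,\ \eta+2p(\kappa+2p)/M\big).$$

*Part (i) uses $p$ new letters, and part (ii) uses one.*

*Proof.* (i) Take new letters $s_r$ and concatenate the pieces $s_r^{2p\lambda}\,W_r(x)\,s_r^{2p\lambda}$ in a fixed order. Editing piece by piece gives the upper bound.

For the lower bound, fix an order-preserving matching of equal letters. If all matched letters of $W_r(x)$ go into $W_r(y)$, then $W_r(x)$ has at least $\lambda\rho_r(x-y)$ unmatched letters. Otherwise, one of its letters goes into an earlier or a later piece. The left or right run of $s_r$, respectively, is then entirely unmatched. In either case, piece $r$ has at least $\lambda\rho_r(x-y)$ unmatched letters.

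(ii) Take a new letter $\#$ and put

$$W'(x)=W(x,1)\,\#^{2p\lambda}\,W(x,2)\,\#^{2p\lambda}\cdots W(x,M)\,\#^{2p\lambda},$$

where the second argument is read modulo $p$.

For the upper bound, choose $t\in\{0,\dots,p-1\}$ with $\rho(x-y,-t)=\rho'(x-y)$. Edit block $j$ of $W'(x)$ into block $j+t$ of $W'(y)$. The leftover blocks and their separators need at most $2p(\kappa+2p)\lambda$ insertions and deletions.

For the lower bound, again fix a matching. Both words have the same number of unmatched letters $\#$. It therefore suffices to count unmatched block letters in $W'(x)$ and unmatched letters $\#$ in $W'(y)$.

A block $W(x,j)$ that is matched into at most one block has at least $\lambda\rho'(x-y)$ unmatched letters. If it is matched into several blocks, its images enclose a separator of $W'(y)$. That separator is entirely unmatched, and has length $2p\lambda\ge\lambda\rho'(x-y)$. Different blocks enclose different separators because the matching preserves order. The total is at least $M\lambda\rho'(x-y)$. ∎

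### 1.2 The sum-check recursion

For $s=(\sigma,y,c)\in\mathbb F^3$ and $w=(w_a)_{a\in\mathbb F}$, let

$$\psi(s,w)=\sum_{a}\mathbf 1[w_a\ne0]+2\cdot\mathbf 1\Big[s\ne\sum_a w_a(1,a,a^2)\Big]+2\cdot\mathbf 1[\sigma\ne0].$$

This counts the nonzero values among $p+4$ linear maps, two of which are repeats. Write each value as one letter, tagged with its position. This is a $(1,2p,0)$-representation over $O(p^3)$ letters.

Put $\rho_0(s)=\min_w\psi(s,w)$. Taking $w=0$ shows that $\rho_0\le4$, and that $\rho_0\le2$ when $\sigma=0$. When $\sigma=1$, a value below $4$ requires $s=w_a(1,a,a^2)$ for a single $a$. So $\rho_0(1,y,c)$ equals $3$ if $c=y^2$, and equals $4$ otherwise.

Define $\rho_j$ on $\mathbb F\times\mathbb F^{2^j}\times\mathbb F$ recursively by

$$\rho_{j+1}\big(\sigma,(y,y'),c\big)=\min_{t,t'\in\mathbb F}\ \mathbb E_{r\in\mathbb F}\ \rho_j\big(\sigma,\ y+ry',\ c+rt+(r^2-1)t'\big).$$

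By induction, $\rho_j\le4$ everywhere, $\rho_j\le2$ when $\sigma=0$, and $\rho_j\ge3$ when $\sigma=1$.

Call $c-\langle y,y\rangle$ the *defect* of $(1,y,c)$. If the argument on the left has $\sigma=1$ and defect $e$, the argument on the right has defect

$$e+r\big(t-2\langle y,y'\rangle\big)+(r^2-1)\big(t'-\langle y',y'\rangle\big).$$

If $e=0$, one choice of $t,t'$ makes this vanish for every $r$. If $e\ne0$, it is a nonzero polynomial in $r$ for every $t,t'$, because $1$, $r$ and $r^2-1$ are linearly independent. It then has at most two roots. Induction gives

$$\rho_h(1,y,c)=3\ \text{ if the defect is zero},\qquad \rho_h(1,y,c)\ge3+(1-2/p)^h\ge3.9\ \text{ otherwise.}\tag{2}$$

We obtained $\rho_h$ from $\psi$ by $p+2h$ scalar minimizations and $h$ averages. Lemma 3 therefore gives a representation $W$ over $g=O(p^3)$ letters with

$$\lambda=M^{p+2h}p^h,\qquad\kappa=O(p^2),\qquad\eta=O(p^4/M).$$

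Choose $M=O(p^7)$ so that $(g+10)\eta\le0.2$. Then $\lambda=h^{O(h)}$.

### 1.3 Passing to two letters

Number the letters $a=2,\dots,g+1$ and put $b=g+3$. Encode words letter by letter, using

$$\mathrm{bin}(a)=111\,0^a\,1\,0^{b-a}\,111 .$$

A substitution now costs at most $2$, and an insertion or deletion costs at most $g+10$. We claim that, for words of equal length,

$$\mathrm{ed}(\mathrm{bin}(X),\mathrm{bin}(Y))\ge2\,\mathrm{def}(X,Y).\tag{3}$$

Call the isolated $1$ of a codeword its *marker*, and call $1\,0^a\,1\,0^{b-a}\,1$ its *core*. The word $\mathrm{bin}(Y)$ contains neither $0110$ nor $11\,0^i\,11$ with $i\ge1$. Every occurrence of $1\,0^i\,1\,0^j\,1$ with $i,j\ge1$ is the core of a codeword $\mathrm{bin}(i)$, so it has $i+j=b$.

Suppose a substring of $\mathrm{bin}(Y)$ is within one edit of $\mathrm{bin}(a)$. It must contain the core of $\mathrm{bin}(a)$, because each edit that destroys the core creates a forbidden pattern:

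- Deleting or changing the marker creates $11\,0^i\,11$.
- Creating a $1$ beside the marker creates $0110$.
- Creating a new isolated $1$ within a run of zeros creates a pattern with $i+j<b$.
- Every remaining edit that destroys the core changes the length of one run of zeros by one, giving $i+j=b\pm1$.

An optimal alignment splits $\mathrm{bin}(Y)$ into consecutive substrings $U_i$, with total cost $\sum_i\mathrm{ed}(\mathrm{bin}(X_i),U_i)$. Each term of cost at most $1$ contains the marker of a letter of $Y$ equal to $X_i$. These markers are distinct and occur in order. So at most $\mathrm{LCS}(X,Y)$ terms have cost below $2$, which proves (3).

With $\Lambda=2\lambda$, the normalized distance between $\mathrm{bin}(W(x))$ and $\mathrm{bin}(W(y))$ thus lies in $[\rho_h(x-y),\rho_h(x-y)+0.1]$. Set

$$S(z)=\mathrm{bin}\big(W(1,z,\langle z,z\rangle)\big),\qquad T(v)=\mathrm{bin}\big(W(0,v,-\langle v,v\rangle)\big).$$

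The difference of these two arguments has $\sigma=1$ and defect $2\langle z,v\rangle$. Since $p$ is odd, (2) gives the required bounds. Two strings of the same kind have a difference with $\sigma=0$, so their distance is at most $2.1$. The common length is at most $(g+10)\kappa\lambda=h^{O(h)}$, and every codeword has $b$ zeros. ∎

## 2 Proof of Lemma 2

Divide the range of $(a_0(z),a_1(z))$ into at most $\zeta^{-2}/2$ squares of side $\zeta$. One square contains the values of a set $Z_1$ of at least $\zeta^2p^N$ nonzero vectors. Let $a_0,a_1$ be the values at any member of $Z_1$.

Put $\phi=(\zeta/4)^2$. For nonempty $Y\subseteq Z_1$, let $F(Y)$ be the mean of $f$ over $Y\times Y$. Choose $Z_2$ to maximize $F(Y)+\phi\log|Y|$. Write $s=|Z_2|$ and $\bar f=F(Z_2)$. Since $0\le f\le3$,

$$s\ge e^{-3/\phi}|Z_1|\ge3/\phi .$$

Let $f_z=\mathbb E_{z'\in Z_2}f(z,z')$. For $z\in Z_2$, maximality gives

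$$\frac{(2s-1)\bar f-2sf_z}{(s-1)^2}=F(Z_2\setminus\{z\})-\bar f\le\phi\log\frac s{s-1}\le\frac\phi{s-1}.$$

Hence $f_z\ge\bar f-\bar f/(2s)-\phi/2\ge\bar f-\phi$.

The nonnegative quantity $f_z-\bar f+\phi$ has mean $\phi$. By Markov's inequality, at most a $\sqrt\phi$ fraction of $Z_2$ has $f_z>\bar f+\sqrt\phi$. Delete these vectors to obtain $Z$. Each remaining average changes by at most $3\sqrt\phi$, so it is within $4\sqrt\phi=\zeta$ of $\bar f$. Finally,

$$|Z|\ge\tfrac12\zeta^2e^{-48/\zeta^2}p^N\ge e^{-m}p^N$$

when $C$ is large. ∎

## 3 Proofs of Theorems 1 and 2

### 3.1 A hashing estimate

Put $\xi=p^{-N/4}$. For large $C$, we have $n/\delta\le e^m$, $L\le e^m$ and $1/\gamma\le m$. Since $N\ge m^3$, each quantity of the form $p^{O(m^2)}\xi$ below is at most $\min(\delta,\zeta)/100$.

**Lemma 4.** *Fix $\theta\in(0,1)$, a set $J\subseteq\{1,\dots,m\}$ and a function $g:Z\to[0,3p^{m-|J|}]$. If the $v_i$, $i\in J$, are independent and uniform, then with probability at least $1-\xi$,*

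$$\Big|\,\mathbb E_{z\in Z}\Big[g(z)\prod_{i\in J}\omega_\theta(z,v_i)\Big]-\mathbb E_{z\in Z}\,g(z)\Big|\le\xi .$$

*Proof.* The term indexed by $z$ has mean $g(z)$ and is at most $3p^m$. Terms indexed by two linearly independent vectors are independent. Each vector has at most $p$ multiples, so the average has variance at most

$$9p^{2m+1}/|Z|\le9p^{2m+1}e^m\xi^4\le\xi^3 .$$

Apply Chebyshev's inequality. ∎

Set $\gamma_1=0$, $\theta_u=\frac12-\gamma_u$ and $\theta_*=\frac12+\gamma$. For $u\ge2$, define $\chi_u$ and $\theta'_u\in(0,1)$ by

$$1+\chi_u=\frac{\theta_u^2}{\theta_*}+\frac{(1-\theta_u)^2}{1-\theta_*},\qquad\theta_u'=\frac{\theta_u^2}{\theta_*(1+\chi_u)}.$$

Then

$$\chi_u=\frac{(\theta_*-\theta_u)^2}{\theta_*(1-\theta_*)}\le22\gamma_u^2 .$$

Let $\Theta$ consist of $\theta_*$ and all the $\theta_u$ and $\theta'_u$, so $|\Theta|\le2n$. Let $P$ be the law of Algorithm 1 with parameters $\theta_1,\dots,\theta_{n_1}$. Let $P^u$ be its law when $\theta_u$ alone is replaced by $\theta_*$.

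Call the key *good* if $|K_\theta-1|\le\xi$ for every $\theta\in\Theta$. By Lemma 4, this fails with probability at most $2n\xi$. The definition of $\nu_\theta$ gives the following comparison.

$(*)$ On good keys, the joint law of the key and any $r$ specified candidate vectors has density at most $(2p^m)^r$ relative to the law in which they are all independent and uniform, with the candidate vectors uniform on $Z$.

### 3.2 The gaps

Measure distances in units of $\Lambda$, so that $3\le D\le4.1$. The fraction $\beta$ of references lies in $[1/11,1/10]$. By Lemma 1, every candidate has mean distance at most $2.3$, and every reference has mean distance at least $2.7$. References therefore have gap at least $0.4\ge D/11$.

Work under $P$ or any $P^u$, and consider a candidate with vector $z$ and parameter $\theta$.

**Distances to references.** First give $(z,V)$ the density $\prod_i\omega_\theta(z,v_i)$ relative to the uniform law. Then $z$ is uniform on $Z$. Given $z$, the $v_i$ are independent, each is orthogonal to $z$ with probability $\theta$, and each is uniform within the orthogonal or non-orthogonal class. The expected distance to a reference is therefore within $\zeta$ of $a_0-\theta(a_0-a_1)$.

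Each $v_i$ accounts for at most a $2/m$ fraction of the references. By Hoeffding's inequality, the mean distance to the references is within $2\zeta$ of $a_0-\theta(a_0-a_1)$, except with probability $2e^{-m\zeta^2/2}$. On good keys, the true density is at most twice the one just used, so the failure probability at most doubles.

**Distances to candidates.** Apply Lemma 4 with $g=f(z,\cdot)$ and $J=\{1,\dots,m\}$, and then apply $(*)$ with $r=1$. Apart from bad keys and an event of probability $4np^m\xi$, every $\vartheta\in\Theta$ satisfies

$$\big|\mathbb E_{z'\sim\nu_\vartheta}f(z,z')-\mathbb E_{z'\in Z}f(z,z')\big|\le8\xi .$$

Given $(z,V)$, the other candidates are independent, and there are at least $m$ of them. By Lemma 2 and Hoeffding's inequality, the mean distance to all candidates is within $2\zeta+8\xi+3/n_1\le3\zeta$ of $\bar f$, except with probability $2e^{-2m\zeta^2/9}$. The term $3/n_1$ accounts for the candidate itself.

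Now take a union bound over the candidates. For large $C$, with probability at least $1-\delta$, each candidate's mean distance is within $3\zeta$ of

$$(1-\beta)\bar f+\beta a_0-\beta(a_0-a_1)\theta ,$$

where $\theta$ is its parameter. Here $\beta(a_0-a_1)\in[0.07,0.11]$.

Under $P$, this gives $0.06\gamma_u\le\Delta_u\le0.12\gamma_u$. So statement (a) has probability at least $1-\delta$. Under $P^u$, with the same probability, every index other than $u$ has gap at least $0.06\gamma>\gamma D/100$. Thus $u$ is then the only acceptable answer.

### 3.3 What the queries reveal

Fix $2\le u\le n_1$ and put

$$q=\Big\lfloor\frac{\log(1/\delta)}{100\gamma_u^2}\Big\rfloor\le m .$$

Let $H$ consist of the key, all candidate vectors other than $z_u$, and the algorithm's random choices. It has the same law under $P$ and $P^u$. We may ignore queries from a point to itself.

Given $H$, run the algorithm with $z_u=z$. Stop it if it attempts a $(q+1)$st query involving $u$. Its *record* is the list $\tau$ of pairs (other index, answer) for the queries involving $u$. There are at most $(n(L+1)+1)^q\le e^{3m^2}$ possible lists.

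For any such list, let $A_\tau\subseteq Z$ contain the vectors consistent with all its answers. The sets belonging to the records that occur partition $Z$. Let $I_\tau$ be the set of $i$ for which a position holding $T(v_i)$ appears in the list, and define

$$Q_\theta(\tau)=\mathbb E_{z\in Z}\Big[\mathbf 1_{A_\tau}(z)\prod_{i\in I_\tau}\omega_\theta(z,v_i)\Big].$$

**Lemma 5.** *With probability at least $1-\delta$ over $H$, every list $\tau$ and every $\theta\in\Theta$ satisfy $|\nu_\theta(A_\tau)-Q_\theta(\tau)|\le2\xi$.*

*Proof.* Fix $\tau$ and $\theta$. The function inside the expectation defining $Q_\theta(\tau)$ is determined by the $v_i$ with $i\in I_\tau$ and by at most $m$ other candidate vectors.

Suppose first that those candidate vectors are uniform and independent of the key. Condition on them and on the $v_i$ with $i\in I_\tau$. Lemma 4, with $J$ the complement of $I_\tau$, gives

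$$|K_\theta\,\nu_\theta(A_\tau)-Q_\theta(\tau)|\le\xi$$

except with probability $\xi$.

By $(*)$, under the true law the key is good and this inequality fails with probability at most $(2p^m)^m\xi$. On a good key, dropping the factor $K_\theta$ adds an error of at most $\xi$. The total failure probability is at most

$$2n\xi+2n\,e^{3m^2}(2p^m)^m\xi\le\delta .\qquad∎$$

### 3.4 Completing the proof of Theorem 1

Fix $H$ satisfying Lemma 5, and a record $\tau$ that occurs. By Lemma 1, its answers determine $b_i=\mathbf 1[\langle z,v_i\rangle=0]$ for every $i\in I_\tau$. Hence

$$Q_\theta(\tau)=U(\tau)\prod_{i\in I_\tau}\theta^{b_i}(1-\theta)^{1-b_i},$$

where $U(\tau)$ does not depend on $\theta$. The definition of $\theta_u'$ now gives

$$Q_{\theta_u}(\tau)^2=(1+\chi_u)^{|I_\tau|}\,Q_{\theta_*}(\tau)\,Q_{\theta'_u}(\tau).\tag{4}$$

Let $E$ be the event that the algorithm makes at most $q$ queries involving $u$ and returns an index other than $u$. Given $H$, this event is a disjoint union of sets $A_\tau$.

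Take square roots in (4), sum over these records, and apply the Cauchy–Schwarz inequality. For each $\theta$, the errors from Lemma 5 sum to at most $2\xi e^{3m^2}\le\delta$. Therefore

$$P(E\mid H)\le\delta+e^{11\gamma_u^2q}\sqrt{\big(P^u(E\mid H)+\delta\big)(1+\delta)} .$$

By Appendix 3.2 and the correctness of the algorithm, $P^u(E)\le2\delta$. Average over $H$ using Jensen's inequality, and allow for the failure of Lemma 5. Since $\delta\le1/100$,

$$P(E)\le2\delta+\delta^{-0.11}\sqrt{6\delta}<0.43 .$$

Under $P$, with probability at least $1-2\delta$, statement (a) holds and the algorithm returns index $1$. So, with probability at least $1/2$, statement (a) holds and the number of queries involving $u$ is at least

$$q+1\ge\frac{\log(1/\delta)}{100\gamma_u^2}.$$

Each query involves at most two candidates. Summing over $u$ yields

$$\mathbb E_P\big[(\text{number of queries})\cdot\mathbf 1[\text{(a) holds}]\big]\ge\frac{\log(1/\delta)}{400}\sum_{u=2}^{n_1}\gamma_u^{-2}.$$

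Some dataset satisfying (a) therefore satisfies (b). ∎

### 3.5 Proof of Theorem 2

We fit a dataset to a sample of distances, as in Occam's razor [17], and then estimate the residual errors.

If $\ell\ge n$, query every distance. Otherwise, query all distances from $x_1$ and let $R$ be twice the largest. Then $D\le R\le2D$. If $R=0$, any answer is correct.

**Fitting.** There are $2^{O(nL)}$ possible datasets, for strings or for trees. Put $\alpha=\varepsilon\sqrt{L/\ell}$. Query $O((nL+\ell)/\alpha)$ independent uniform ordered pairs, and choose any dataset consistent with the answers.

A dataset whose distances are wrong on more than an $\alpha$ fraction of pairs survives $t$ such queries with probability at most $e^{-\alpha t}$. By a union bound, with probability at least $1-\delta/3$, none survives.

Let $\hat d$ be the chosen dataset's distance matrix, truncated at $R$. Let $\alpha_u$ be the fraction of wrong entries in row $u$. Truncation creates no new errors, so $\sum_u\alpha_u\le n\alpha$.

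**Measuring each row's error.** Sample $O(\ell/\varepsilon)$ entries in each row. Let $\bar\alpha_u$ be twice the observed fraction of errors, plus $\varepsilon$. By Chernoff's bound, with probability at least $1-\delta/3$, all rows satisfy

$$\alpha_u\le\bar\alpha_u\le4\alpha_u+3\varepsilon .$$

**Correcting the means.** For a uniform column in row $u$, the true distance minus $\hat d$ has absolute value at most $R$ and second moment at most $\alpha_uR^2$. Average $O(\ell\bar\alpha_u/\varepsilon^2)$ fresh samples of this difference, and add the exact row mean of $\hat d$.

Since $\bar\alpha_u\ge\max(\alpha_u,\varepsilon)$, Bernstein's inequality shows that all these estimates are within $\varepsilon R/4\le\varepsilon D/2$ of the true means, with probability at least $1-\delta/3$. The index with the smallest estimate is then an $\varepsilon$-medoid.

On these events, and using $\ell<n$, the number of evaluations is

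$$O\Big(\frac{nL}{\alpha}+\frac{n\ell(\alpha+\varepsilon)}{\varepsilon^2}\Big)=O\Big(\frac{n(\sqrt{L\ell}+\ell)}{\varepsilon}\Big).$$

Stopping with an arbitrary answer when this budget is exceeded makes the bound hold on every run. ∎
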